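# Almost logarithmic hardness of hop-bounded disjoint paths problems with a fixed hop bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a simple undirected graph with terminals s and t, the problems MEDP(ℓ) and MNDP(ℓ) ask for as many edge- or node-disjoint (s,t)-paths with at most ℓ edges as possible. Since the work of Bley and Neto, it is known for every fixed ℓ whether these problems are polynomially solvable or APX-complete. However, the known hardness factors are absolute constants, while the known approximation ratios grow with ℓ.

We show that growth is unavoidable. For every sufficiently large fixed ℓ, both problems are NP-hard to approximate within Ω(log ℓ / log log ℓ). If each edge or node may carry a fixed number c of paths, they remain NP-hard to approximate within Ω((log ℓ / log log ℓ)^{1/(2c−1)}). For c ≥ 3 we complement this with an O(log ℓ)-approximation. Hence, for every fixed c ≥ 3, the best ratio achievable in polynomial time is (log ℓ)^{Θ(1)} unless P = NP.

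**Keywords:** Length-bounded paths; disjoint paths; hardness of approximation; network flows

## 1 Introduction

A connection in a communication network survives failures only if it has several independent routes, and a route is useful only if it is short. The number of disjoint short routes between two nodes is therefore a basic measure of the quality of a network. The admissible number of hops is usually dictated by the service and does not depend on the size of the network. We study how well this measure can be approximated when the hop bound is a constant.

Let G be a simple undirected graph with distinct nodes s and t. We call a path *ℓ-bounded* if it has at most ℓ edges. The problem MEDP_c(ℓ) asks for a largest family of ℓ-bounded (s,t)-paths, with repetitions allowed, that uses every edge at most c times. In MNDP_c(ℓ), every node other than s and t must also be used at most c times. For c = 1 we obtain the maximum edge- and node-disjoint paths problems MEDP(ℓ) and MNDP(ℓ). Unless stated otherwise, c and ℓ are fixed. Logarithms are to base 2.

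Itai et al. [14] gave polynomial algorithms for MEDP(ℓ) with ℓ ≤ 3 and for MNDP(ℓ) with ℓ ≤ 4. APX-completeness for ℓ ≥ 5 goes back to Bley [4]. Bley and Neto [5] completed the classification by proving that MEDP(4) is APX-complete.

This classification does not say how the best ratio depends on ℓ. The greedy algorithm has ratio ℓ, and local search for set packing gives (ℓ+1)/3 + ε [7]. For capacity c, the rounding of column-sparse packing programs gives O(ℓ^{1/c}) [3]. The fractional relaxation and its integrality gap are studied in [2,11,16].

Growing lower bounds are known for several related problems. Packing sets of size ℓ is NP-hard to approximate within Ω(ℓ / log ℓ) [12]. This does not transfer directly, because two (s,t)-paths that meet can exchange their tails. For length-bounded cuts, Lee [15] derived bounds polynomial in ℓ from the Unique Games Conjecture. Guruswami et al. [10] proved polynomial hardness for length-bounded edge-disjoint paths, for many terminal pairs in undirected graphs and for one pair in directed graphs. Their length bounds grow with the input. To our knowledge, no earlier result excluded a single constant ratio for all the problems MEDP(ℓ) and MNDP(ℓ).

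In Section 2 we exclude such a ratio, unless P = NP, by proving a lower bound that is almost logarithmic in ℓ. In Section 3 we extend the reduction to every fixed capacity, and we show that its polylogarithmic order is correct for c ≥ 3. Table 1 lists the results.

**Table 1.** Published and new (bold) bounds for MEDP_c(ℓ) and MNDP_c(ℓ), for fixed c and sufficiently large fixed ℓ.

| c | NP-hard to approximate within | Approximable within |
|---|---|---|
| 1 | a constant; **Ω(log ℓ / log log ℓ)** | O(ℓ) |
| 2 | **Ω((log ℓ / log log ℓ)^{1/3})** | O(ℓ^{1/2}) |
| ≥ 3 | **Ω((log ℓ / log log ℓ)^{1/(2c−1)})** | O(ℓ^{1/c}); **O(log ℓ)** |

The outer shape of our reduction is the triangular grid of Garg et al. [9], with a hard gadget at each crossing as in [10]. Giving each row and column its own priority follows Shepherd and Vetta [17]; we encode priorities by geometrically growing lengths. In [10,17], every crossing contains a whole instance of a two disjoint paths problem, which forces long paths. Our main new ingredient is a crossing that distributes an independent set instance over many paths of constant length.

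## 2 Edge- and Node-Disjoint ℓ-Bounded Paths

In this section we prove the lower bound for c = 1. We state the lemmas for general c, since they are needed again in Section 3.

A *network* I is an acyclic digraph with integer arc lengths λ ≥ 0, an integer length bound L ≥ 0, a source s without entering arcs, and a sink t without leaving arcs. Parallel arcs are allowed. An (s,t)-path is *short* if its length is at most L. Let ν_c(I) be the maximum size of a family of short paths that uses each arc at most c times. In particular, ν_0(I) = 0. The *depth* of I is the maximum number of arcs on a directed path.

**Lemma 1.** *Let I be a network of depth N and let ℓ ≥ (L+2)(N+2). In time polynomial in ℓ and the size of I, one can construct instances of MEDP_c(ℓ) and MNDP_c(ℓ) with optimal value ν_c(I).*

*Proof.* Delete all arcs longer than L. For the node version, first pass to the line digraph. Its nodes are s, t, and the arcs of I. It has

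- an arc (s,a) of length λ(a) whenever a leaves s,
- an arc (a,a′) of length λ(a′) whenever a′ starts at the head of a, and
- an arc (a,t) of length 0 whenever a enters t.

This preserves the (s,t)-paths and their lengths, turns arc loads into node loads, and increases the depth by at most one.

In both versions, let h(v) be the maximum number of arcs on a directed path ending in v. Put ℓ₀ = L + (L+2)h(t), so ℓ₀ ≤ ℓ. Replace each arc a = (u,v) by an undirected path with λ(a) + (L+2)(h(v) − h(u)) ≥ 2 edges. If u = s, insert another ℓ − ℓ₀ edges into this path. The resulting graph is simple.

An (s,t)-path that traverses some arc backwards has at least (L+2)(h(t)+2) + ℓ − ℓ₀ > ℓ edges. A path that follows a directed path P has exactly λ(P) + ℓ − L edges. So the ℓ-bounded paths correspond to the short paths. In the node version, the new nodes and edges impose no further constraint, because every arc of the line digraph has an end other than s and t. □

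We now describe a construction that turns a network I into a larger network I′. Its input consists of

- a network I with M arcs and length bound L, and an integer p ≥ 1 called its *demand*,
- integers m ≥ 2 and d, τ, w ≥ 1, and
- finite non-empty sets V and U and, for each u ∈ U, a *test* T(u), which is a family of at most τ subsets of V of size d.

For c = 1, the network I will be a single arc, and the tests will be sets of edges of a graph on V. We set

R = dmMτ,  Z = pR|U|,  p′ = mZ.

The network I′ has source s′, sink t′, and demand p′. It consists of m rows, m columns, and *hubs* h_1, …, h_m. In the intended solution, Z paths run through row j to the hub h_j and then through column j to t′. Row i crosses all columns j < i.

*Columns.* Column j consists of R *rounds*. Each round contains one copy of I for every u ∈ U. For each copy, p parallel *entry arcs* lead from h_j to its source, and p parallel *exit arcs* lead from its sink to t′. Thus Z entry arcs leave each hub.

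In a copy for u in column j, every arc a of I is replaced by a series composition. It begins with d parallel arcs, the *length arcs* of a. These are followed by one *diamond* for each pair (i,e) with j < i ≤ m and e ∈ T(u). This diamond consists of d internally disjoint directed paths with common ends, one for each v ∈ e. The path for v is called an *(i,v)-wall*. It has 2w+1 arcs, and its arc number 2x is its x-th *gate*, for x = 1, …, w.

*Order.* We order the nodes as s′, h_1, column 1, h_2, column 2, …, column m, t′. A column is listed round by round, and a round is listed copy by copy. The order of the copies within a round may be chosen freely. Within a copy we use a topological order in which the inner nodes of each wall are consecutive. This also orders the walls.

*Rows.* Row i has one *sheet* (i,v) for every v ∈ V, and each sheet consists of w *wires*. The x-th wire is a directed path from s′ to h_i through the x-th gates of all (i,v)-walls, in their order. Its other arcs are new and are called *links*. They lead from s′ to the tail of the first gate, from the head of each gate to the tail of the next, and from the head of the last gate to h_i. If there are no (i,v)-walls, the wire is a single link.

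*Lengths.* All arcs go forward in our order, so I′ is acyclic. Let N be its depth, and put

μ_j = (N(L+1)+1)^{j−1},  Λ_j = (L+1)μ_j,  L′ = Λ_m − 1.

In column j, the length arcs of a have length μ_j λ(a), and the exit arcs have length Λ_m − Λ_j. Every link that leads to a gate of column j has length Λ_j. All other arcs have length 0. The length bound of I′ is L′, and it satisfies

log(L′+1) ≤ m·(log(N+1) + log(L+1)).  (1)

We say that an (s′,t′)-path *ends in* the copy, and the column, whose exit arc it uses. The lengths prevent such a path from leaving and re-entering that copy.

**Lemma 2.** *Let P be a short path of I′ that ends in a copy C. Then P uses an entry arc of C and afterwards only arcs of C, followed by an exit arc. Its part in C projects to a short path of I.*

*Proof.* Let C lie in column j. Without its exit arc, P has length at most Λ_j − 1. Hence P uses no link leading to a gate of column j. Apart from such links and the arcs of C, only entry arcs have their head in C. This proves the first claim. The projection has length at most (Λ_j − 1)/μ_j < L+1. □

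**Lemma 3.** *Suppose that ν_{dc−1}(I) ≥ p. Suppose also that some set S ⊆ V with w|S| ≥ Z meets every member of every test in at most one element. Then ν_c(I′) ≥ p′.*

*Proof.* In each row j, choose Z wires from the sheets (j,v) with v ∈ S. The chosen wires are arc-disjoint. In each diamond they meet at most one wall, and they use each of its gates at most once. So the d walls of a diamond can together carry dc − 1 further paths. The same is true of d parallel length arcs.

We can therefore route p short paths of I through every copy, each with its own entry and exit arc. At each hub we join the Z chosen wires to these Z paths. No arc is used more than c times.

A wire of row j has length at most μ_j − 1: its length is 0 for j = 1 and at most NΛ_{j−1} for j > 1. So each path that ends in column j has length at most (μ_j − 1) + μ_j L + (Λ_m − Λ_j) = L′. □

The converse rests on an asymmetry between columns and rows. By Lemma 2, the paths that end in a copy traverse its walls completely. A saturated wall cuts all w wires of a sheet. Paths to later columns may get around it through other walls, but a round contains too few walls for this to matter.

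**Lemma 4.** *Let σ be a number with the following property: whenever U′ ⊆ U and |U′| > |U|/m, every set S ⊆ V that includes no member of any T(u), u ∈ U′, has at most σ elements. Then, for every c ≥ 1,*

ν_c(I′)/p′ ≤ ν_{d(c−1)}(I)/p + 3c/m + cwσ/Z.

*Proof.* Write ν = ν_{d(c−1)}(I). Fix a family of short paths in I′ that uses each arc at most c times. Call a copy *heavy* if more than ν paths end in it. Call a round *heavy* if more than |U|/m of its copies are heavy.

By Lemma 2, at most cp paths end in any copy. So at most R(|U|ν + cp|U|/m) = Zν/p + cZ/m paths end in a column without a heavy round. All such columns together receive at most

p′ν/p + cZ  (2)

paths. If there is no heavy round, we are done. Otherwise, let j be the first column with a heavy round, and fix one such round in it. It remains to count the paths that end in columns j, …, m.

Call a wall of the fixed round *blocked* if it is traversed by c paths that end in its own copy. Consider a heavy copy, for u ∈ U say. By Lemma 2 and the definition of ν, some arc of I is used by more than d(c−1) of the projected paths. Hence every diamond on this arc contains a blocked wall. For every i > j and e ∈ T(u), there is thus a blocked (i,v)-wall with v ∈ e.

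For i > j, let S_i be the set of all v such that no (i,v)-wall of the fixed round is blocked. Applying the hypothesis to the heavy copies of the round gives |S_i| ≤ σ.

Let X consist of all nodes up to the end of the fixed round in our order. A path that ends in column j uses an entry arc at h_j. A path that ends in a later column must leave X by an arc that is not an exit arc. This arc is either an entry arc at h_j or a link of a row i > j. We bound the three resulting groups of paths.

(a) At most cZ paths use an entry arc at h_j.

(b) Exactly one link of each wire of a row i > j leaves X. So at most cmwσ paths leave X by a link of a sheet (i,v) with v ∈ S_i.

(c) Let P end in a later column and leave X by a link of a sheet (i,v) with v ∉ S_i. Let B be a blocked (i,v)-wall of the fixed round. The gates of B are saturated by other paths, and each gate is the only arc entering its head. So P visits no head of a gate of B.

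Let Y be the set of inner nodes of the (i,v)-walls that follow B in the fixed round. The link by which P leaves X starts at the head of a gate of the last (i,v)-wall of the round. This wall cannot be B, so P visits Y. Every arc entering Y is either a link from the head of a gate of B or the first arc of a wall. Hence P uses the first arc of a wall of the fixed round.

The round has at most |U|·M·mτ·d = R|U| ≤ Z walls. So there are at most cZ such paths.

Adding (2), (a), (b), and (c) gives at most p′ν/p + 3cZ + cmwσ paths. Division by p′ = mZ proves the lemma. □

For the reduction we use two published results. The first is the hardness of the independent set problem in graphs of bounded degree, due to Alon et al. [1], in its gap form. We write α(H) for the independence number of H.

**(A)** There is a positive integer κ such that the following is NP-hard for every sufficiently large fixed m. Given a graph H of maximum degree at most m^κ and an integer b ≥ 1, distinguish α(H) ≥ b from α(H) ≤ b/m.

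The second is the existence of explicit expanders [8]; see also [13, Section 8].

**(B)** There is a constant η > 0 with the following property. For every square number n, one can construct in time polynomial in n a graph with n nodes and maximum degree at most 8 in which every set A of at most n/2 nodes has at least η|A| neighbors outside A.

In the next lemma, all hidden constants may depend on c.

**Lemma 5.** *Fix c ≥ 1. Suppose that for every m ≥ 2 there is a network I of size m^{O(1)}, counting nodes and arcs, with demand p ≤ m^{O(1)} and*

ν_{2c−1}(I) ≥ p,  ν_{2c−2}(I) ≤ 12c²p/m,  log(L+1) = O(m^{2c−2} log m).

*Then there is a γ > 0 such that, for every sufficiently large fixed ℓ, MEDP_c(ℓ) and MNDP_c(ℓ) are NP-hard to approximate within γ(log ℓ / log log ℓ)^{1/(2c−1)}.*

*Proof.* Fix a large m and put Δ = m^κ. Let H = (V,E) and b be an instance of (A). If |V| > (Δ+1)b, then α(H) > b and the instance is decided. So we may assume that |E| ≤ Δ(Δ+1)b/2 ≤ Δ²b.

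*The tests.* Take an expander from (B) on a set U with Δ²b ≤ |U| ≤ 4Δ²b, and identify E with a subset of U. Let r be the least integer with (1+η)^r ≥ 4mΔ². For u ∈ U, let T(u) consist of the edges of H within distance 2r of u in the expander.

Put τ = 9^{2r} = m^{O(1)}. Each test contains at most τ edges, and each edge lies in at most τ tests.

If A ⊆ U has more than |U|/(4mΔ²) elements, then by (B) more than half of U lies within distance r of A. Any two such sets are therefore at distance at most 2r. Now let |U′| > |U|/m. Then at most |U|/(4mΔ²) ≤ b/m nodes are at distance more than 2r from U′. In particular,

at most b/m edges of H lie in none of the tests T(u), u ∈ U′.  (3)

*The network.* We construct I′ with these tests, d = 2, and w = ⌈Z/b⌉. Since Z ≥ |U| ≥ b, we have

w ≤ 2Z/b ≤ 8pRΔ² = m^{O(1)}.

Say that u and u′ *conflict* if an edge of T(u) and an edge of T(u′) have a common end. Each u conflicts with at most 2Δτ² others. So we can greedily color U with 2Δτ²+1 colors such that conflicting elements get different colors. In each round we order the copies by color.

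A directed path can pass from one copy to another copy of the same round only by a link. The two copies then conflict, so the color increases. Hence a path visits at most mR(2Δτ²+1) copies. Each copy has m^{O(1)} nodes. Therefore the depth of I′ is N = m^{O(1)}, *independently of the size of H*. By (1), there is a constant C ≥ 1, depending only on c, with

log((L′+2)(N+2)) ≤ C m^{2c−1} log m.  (4)

*The gap.* If H has an independent set S of size b, then w|S| ≥ Z. Lemma 3 gives ν_c(I′) ≥ p′.

Now suppose that α(H) ≤ b/m. Let |U′| > |U|/m, and let S include no edge of any T(u), u ∈ U′. By (3), S spans at most b/m edges. Deleting one end of each leaves an independent set, so |S| ≤ 2b/m. Lemma 4 with σ = 2b/m gives

ν_c(I′)/p′ ≤ (12c² + 3c + 4c)/m ≤ 19c²/m.

*The choice of m.* Given a large ℓ, take

m = ⌊(log ℓ / (C log log ℓ))^{1/(2c−1)}⌋.

Then log m ≤ log log ℓ, and (4) shows that Lemma 1 applies to I′ with this ℓ. For fixed ℓ, the whole construction takes polynomial time. An approximation within m/(20c²) for either path problem would distinguish the two cases of (A). □

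**Theorem 6.** *There is a constant γ > 0 such that, for every sufficiently large fixed ℓ, MEDP(ℓ) and MNDP(ℓ) are NP-hard to approximate within γ log ℓ / log log ℓ.*

*Proof.* Apply Lemma 5 with c = 1. Take for I a single arc of length 0, with L = 0 and p = 1. Then ν_1(I) = 1 and ν_0(I) = 0. □

**Corollary 7.** *If ℓ is part of the input, then neither problem has a polynomial time approximation with constant ratio in simple undirected graphs, unless P = NP.*

## 3 ℓ-Bounded Paths with Larger Capacities

To apply Lemma 5 with c ≥ 2, we need networks in which one additional unit of capacity makes a large difference. The same construction provides them when each diamond has only one wall.

**Lemma 8.** *Fix j ≥ 0. For every m ≥ 2 there is a network I_j with m^{O(1)} nodes and arcs, demand p_j ≤ m^{O(1)}, and length bound L_j, such that*

ν_{j+1}(I_j) ≥ p_j,  ν_j(I_j) ≤ 3j²p_j/m,  log(L_j+1) = O(m^j log m).

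*Proof.* Let I_0 be the single arc used in Theorem 6. For j ≥ 1, apply the construction of Section 2 to I_{j−1} with

V = {v},  U = {u},  T(u) = {{v}},  d = τ = 1,  w = Z.

Call the result I_j. Its size and demand are polynomial in m and in those of I_{j−1}. The bound on L_j then follows from (1) by induction.

Lemma 3 with c = j+1 and S = V gives ν_{j+1}(I_j) ≥ p_j. The hypothesis of Lemma 4 holds with σ = 0. For c = j it gives

ν_j(I_j)/p_j ≤ ν_{j−1}(I_{j−1})/p_{j−1} + 3j/m ≤ (3(j−1)² + 3j)/m ≤ 3j²/m. □

**Theorem 9.** *For every c ≥ 1 there is a γ_c > 0 such that, for every sufficiently large fixed ℓ, MEDP_c(ℓ) and MNDP_c(ℓ) are NP-hard to approximate within γ_c(log ℓ / log log ℓ)^{1/(2c−1)}.*

*Proof.* The networks I_{2c−2} satisfy the hypothesis of Lemma 5. □

We now show that, for c ≥ 3, the hardness factor cannot exceed O(log ℓ) unless P = NP.

First we transform G into a digraph D with unit capacities and lengths λ(a) ∈ {0,1}.

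- In the edge version, an edge e = uv becomes an arc (e⁻,e⁺) of length 1, together with arcs (u,e⁻), (v,e⁻), (e⁺,u), (e⁺,v) of length 0.
- In the node version, each edge becomes two opposite arcs of length 1, and each node other than s and t is split into an arc of length 0.

A walk in D is now called ℓ-bounded if its λ-length is at most ℓ. Let F be the maximum value of a fractional flow on ℓ-bounded (s,t)-paths of D. The optimum for capacity c is at most cF. We may assume that F > 0 and that all nodes are reachable from s.

The algorithm starts with disjoint paths that are, in total, as far below the length bound as possible. If there are only a few of them, it cuts them into pieces and builds a separate path around each piece. Cutting into pieces of nearly equal fractional weight resembles the grouping technique of Chekuri et al. [6].

**CHOPFLOW**

1. Compute a fractional ℓ-bounded path flow x of value F.
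2. Compute a set 𝒬 of arc-disjoint ℓ-bounded (s,t)-paths that maximizes the sum of ℓ+1−λ(Q) over Q ∈ 𝒬, together with dual arc prices y.
3. Use x and y to cut the paths of 𝒬 into blocks.
4. Connect s to all blocks, and all blocks to t, by two minimum cost flows. Shorten the resulting ℓ-bounded walks to paths.
5. Return 𝒬 or the family from Step 4, whichever is larger.

The details of the steps are given in the next proof. Put J = ⌊log ℓ⌋ + 1.

**Lemma 10.** *CHOPFLOW runs in polynomial time. It returns at least F/(40J) ℓ-bounded paths, which use each arc at most three times.*

*Proof.* Step 1 is a linear program in the hop-extended digraph, followed by a path decomposition; see [16].

Step 2 is a minimum cost circulation problem with an uncapacitated return arc of cost −(ℓ+1). From an integral optimum we discard cycles and paths of zero profit. The remaining paths have positive profit, so they are ℓ-bounded. Linear programming duality yields prices y ≥ 0 such that

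- λ(P) + y(P) ≥ ℓ+1 for every (s,t)-path P, with equality for the paths of 𝒬, and
- y_a > 0 only for arcs a on paths of 𝒬.

Let π(v) be the distance from s to v with respect to λ + y. Then π(t) = ℓ+1. For a = (u,v), define the reduced cost r_a = λ(a) + y_a + π(u) − π(v) ≥ 0. It vanishes on the paths of 𝒬. Every (s,t)-walk W satisfies λ(W) = ℓ + 1 + r(W) − y(W), where arcs are counted with multiplicity. Since λ is integral,

W is ℓ-bounded if and only if r(W) < y(W).  (5)

*Choosing a scale.* Let q = |𝒬|. The sum of all prices is at most (ℓ+1)q. So the paths P with y(P) ≥ ℓ+1 carry at most q units of x. All other flow paths satisfy 1 ≤ y(P) < 2^J. Hence there is a power of two ρ such that the set 𝒫 of flow paths with ρ ≤ y(P) < 2ρ carries F′ ≥ (F−q)/J units. By (5), r(P) < 2ρ for every P ∈ 𝒫.

*Forming blocks.* For P ∈ 𝒫 and a ∈ P, put ω(P,a) = x_P y_a / y(P). The *weight* ω_a of an arc a is the sum of ω(P,a) over all P ∈ 𝒫 through a. Then ω_a ≤ min{1, y_a/ρ}. The total weight is F′, and all of it lies on 𝒬.

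Along each path of 𝒬, repeatedly cut off a *block* consisting of three consecutive subpaths. These are chosen minimally with weights at least 1, 8, and 1, respectively. Each block has weight less than 13, and so does the final remainder of each path. The number B of blocks thus satisfies F′ ≤ 13(B+q). The middle part of each block has price at least 8ρ.

*Connecting the blocks.* Give each block a new sink of demand one. Join the tails of the arcs in its first part A to this sink by arcs of cost 0. For every a ∈ A and every P ∈ 𝒫 through a, send ω(P,a)/ω(A) units along P from s to the tail of a, and on to the sink.

This meets all demands. Since ω(A) ≥ 1, the total amount sent along initial segments of P is at most x_P. So the flow respects the unit capacities, and its reduced cost is at most 2ρB.

An integral minimum cost flow therefore yields B arc-disjoint paths from s, one to the first part of each block, of total reduced cost at most 2ρB. Symmetrically, using final segments, we obtain B arc-disjoint paths to t, one from the last part of each block, with the same cost bound.

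Join the two paths of each block along the block. The B resulting walks use each arc at most three times. Each contains the middle part of its block and so has price at least 8ρ. Their total reduced cost is at most 4ρB, so at least B/2 of them have reduced cost less than 8ρ. By (5), these are ℓ-bounded.

The algorithm thus returns K ≥ max{q, B/2} paths, and

F ≤ q + JF′ ≤ q + 13J(B+q) ≤ 40JK. □

**Theorem 11.** *For every c ≥ 3, MEDP_c(ℓ) and MNDP_c(ℓ) can be approximated in polynomial time within 200(⌊log ℓ⌋+1). This holds even if ℓ is part of the input.*

*Proof.* We may assume that ℓ is less than the number of nodes. Translate the paths of Lemma 10 to walks in G, shorten them to paths, and take each ⌊c/3⌋ times. This family is feasible. As ⌊c/3⌋ ≥ c/5, it contains at least cF/(200J) paths. □

**Corollary 12.** *Fix c ≥ 3 and assume P ≠ NP. As ℓ grows, the best polynomial time approximation ratios for MEDP_c(ℓ) and MNDP_c(ℓ) are (log ℓ)^{Θ(1)}.*

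## 4 Conclusion

Each of the problems MEDP(ℓ) and MNDP(ℓ) has a constant factor approximation. We have shown that, unless P = NP, these constants must grow at least like log ℓ / log log ℓ. A polylogarithmic lower bound persists for every fixed capacity. For capacities of at least three, it matches our algorithm up to the exponent of the logarithm.

We have not determined the best ratio for disjoint paths. Our algorithm needs capacity three, and our reduction multiplies the length bound with every column, so it cannot give more than logarithmic hardness. A natural next question is whether MEDP(ℓ) and MNDP(ℓ) have approximation ratios polylogarithmic in ℓ when the running time may depend arbitrarily on ℓ.

## References

1. N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity* 5, 1995.
2. G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms* 7, 2010.
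3. N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* 8, 2012.
4. A. Bley. On the complexity of vertex-disjoint length-restricted path problems. *Computational Complexity* 12, 2003.
5. A. Bley, J. Neto. Approximability of 3- and 4-hop bounded disjoint paths problems. *IPCO*, 2010.
6. C. Chekuri, S. Khanna, F. B. Shepherd. The all-or-nothing multicommodity flow problem. *SIAM Journal on Computing* 42, 2013.
7. M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. *FOCS*, 2013.
8. O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences* 22, 1981.
9. N. Garg, V. V. Vazirani, M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* 18, 1997.
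10. V. Guruswami, S. Khanna, R. Rajaraman, F. B. Shepherd, M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *Journal of Computer and System Sciences* 67, 2003.
11. B. Haeupler, D. E. Hershkowitz, T. Saranurak. Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast. arXiv:2111.01422.
12. E. Hazan, S. Safra, O. Schwartz. On the complexity of approximating k-set packing. *Computational Complexity* 15, 2006.
13. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43, 2006.
14. A. Itai, Y. Perl, Y. Shiloach. The complexity of finding maximum disjoint paths with length constraints. *Networks* 12, 1982.
15. E. Lee. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*, 2017.
16. A. R. Mahjoub, S. T. McCormick. Max flow and min cut with bounded-length paths: complexity, algorithms, and approximation. *Mathematical Programming* 124, 2010.
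17. F. B. Shepherd, A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627.
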